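# Nearest neighbour search for covariance matrices: a sharp threshold at $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbour methods for covariance matrices usually rely on the affine-invariant metric or the Stein metric. In this work, we locate the approximation factor at which sublinear search becomes possible in these two geometries. For every factor above $\sqrt2$, we construct a data structure whose query time is polynomially sublinear in the number of matrices and polynomial in their size. For every factor below $\sqrt2$, the orthogonal vectors conjecture rules out such a structure with polynomial preprocessing. This holds for matrices of bounded condition number, and also for matrices of almost constant size. Moreover, we prove unconditionally that positive-definite kernels, and hence data-independent hash families, cannot separate near from far pairs of $d\times d$ matrices at all scales unless the factor is $\Omega(\sqrt d)$.

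## 1 Introduction

Nearest neighbour search is a basic operation in classification and retrieval. In computer vision [24] and brain-computer interfaces [5], the objects to be searched are often elements of the cone $\mathcal P_d$ of real positive-definite $d\times d$ matrices. They are compared through the affine-invariant metric or the Stein metric,
$$
\delta_R(X,Y)=\big\|\log(Y^{-1/2}XY^{-1/2})\big\|,\qquad
\delta_S(X,Y)=\Big(\log\det\tfrac{X+Y}{2}-\tfrac12\log\det XY\Big)^{1/2}.
\tag{1}
$$
Here, $\|\cdot\|$ is the Frobenius norm, and $\delta_S^2$ is also known as the Jensen–Bregman LogDet divergence. The task is to store $n$ matrices so that a neighbour of any query, optimal up to a factor $c$, can be found much faster than by a linear scan.

The Euclidean version of this task is well understood. Query time $n^\rho$ with $\rho<1$ is achievable for every $c>1$ [15, 3], and logarithmic query time is achievable in fixed dimension [4]. Under standard hypotheses, the exponent in high dimension must tend to $1$ as $c\to1$ [22]. Fast search in fixed dimension and locality-sensitive hashing have both been extended to hyperbolic space [17, 14].

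Much less is known for covariance matrices. The tree and hashing methods developed for them [12, 10] have no sublinear worst-case guarantee. General frameworks based on nonlinear spectral gaps and average distortion [2, 18] are designed for sufficiently large factors $c$. The only lower bound known to us is the one inherited from diagonal matrices [22], which concerns factors tending to $1$. In particular, it has remained open whether sublinear search is possible for every $c>1$.

Here, we show that for both metrics in (1) the transition occurs at $c=\sqrt2$. Below this value, the orthogonal vectors conjecture forces nearly linear query time (Theorem 1). Above it, sublinear search is possible (Theorem 2). The algorithm adapts to the data, and a spectral argument shows that data-independent hashing cannot replace it (Theorem 3).

We do not treat the endpoint $c=\sqrt2$, and we do not optimise the exponent above it.

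## 2 Background and Notation

### 2.1 Two invariant metrics

Throughout, $\delta$ denotes either of the metrics in (1), and every statement applies to both. The triangle inequality for $\delta_S$ is due to Sra [23]. If $e^{h_1},\dots,e^{h_d}$ are the eigenvalues of $XY^{-1}$, then
$$
\delta(X,Y)^2=\sum_{i=1}^d g(h_i),\qquad
g(h)=\begin{cases}h^2&\text{for }\delta_R,\\ \log\cosh(h/2)&\text{for }\delta_S.\end{cases}
\tag{2}
$$
Thus, $\delta$ is invariant under the congruences $X\mapsto WXW^\top$ with $W$ invertible, and $\delta^2$ is additive over diagonal blocks.

In both cases, $g$ is even and convex, and $\sqrt g$ is increasing and concave on $[0,\infty)$. For $\delta_S$, the concavity condition $2gg''\le (g')^2$ reads $\log(1+s^2)\le s^2$ with $s=\sinh(h/2)$. In particular, $g(2h)\le4g(h)$.

Two classical inequalities will be needed. The first is [7, Chapter 6]
$$
\|\log X-\log Y\|\le\delta_R(X,Y).
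\tag{3}
$$
The second is the majorisation [6, Chapter III]
$$
\log\lambda(XZ)\prec\log\lambda(X)+\log\lambda(Z),\qquad X,Z\in\mathcal P_d,
\tag{4}
$$
where $\lambda$ lists eigenvalues in decreasing order. The operator norm is written $\|\cdot\|_{\rm op}$.

### 2.2 Near neighbour search

We use the standard fixed-radius form of the problem [15].

**Definition 1.** A $(c,r)$-near neighbour structure is a randomised data structure for $n$ matrices in $\mathcal P_d$ with the following property. For each fixed query $Q$ within distance $r$ of some stored matrix, it returns, with probability at least $2/3$, a stored matrix within distance $cr$ of $Q$.

The hardness results use integer matrices and the word RAM model. For the algorithm we count operations on real numbers, as is customary. Gaussian sampling, rounding and elementary functions have unit cost, and a spectral decomposition costs $\mathrm{poly}(d)$.

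### 2.3 Orthogonal vectors

The orthogonal vectors problem asks whether two sets $\mathcal U,\mathcal V\subset\{0,1\}^D$ of size $n$ contain $u\in\mathcal U$ and $v\in\mathcal V$ with $\langle u,v\rangle=0$. The *orthogonal vectors conjecture* (OVC) states that for each $\epsilon>0$ there is $C$ such that no bounded-error randomised algorithm solves this problem in time $O(n^{2-\epsilon})$ when $D=C\log n$. It follows from the randomised strong exponential time hypothesis [25].

We use two known reformulations of this problem. The first is a Merlin–Arthur protocol.

**Proposition 1 (Rubinstein [22]).** *For each $2\le T\le D$, there is a polynomial-time protocol between Alice, who holds $u\in\{0,1\}^D$, and Bob, who holds $v\in\{0,1\}^D$, of the following form. Alice receives a witness of $O(D\log T/T)$ bits. Public coins are tossed, Bob sends Alice $O(T\log T)$ bits, and Alice accepts or rejects. If $\langle u,v\rangle=0$, some witness makes her accept with probability $1$. Otherwise, she accepts with probability at most $1/2$ for every witness.*

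The second is a dimension reduction, in which $\log^*$ denotes the iterated logarithm.

**Proposition 2 (Chen [11]).** *For fixed $C$, an instance with $D=C\log n$ can be transformed in time $n^{1+o(1)}$ into $n^{o(1)}$ pairs of sets of $n$ vectors in $\mathbb Z^\ell$, with $\ell=2^{O(\log^*n)}$ and entries of $O(\log n)$ bits. The original instance has an orthogonal pair if and only if one of the new instances does.*

## 3 Main results

### 3.1 Hardness below $\sqrt2$

Both of our lower bounds take place on an orbit of an Abelian group of unipotent matrices. For $A\in\mathbb R^{m\times m}$, define
$$
H(A)=\begin{pmatrix}I&A\\0&I\end{pmatrix}\begin{pmatrix}I&A\\0&I\end{pmatrix}^{\!\top}
=\begin{pmatrix}I+AA^\top&A\\A^\top&I\end{pmatrix}\in\mathcal P_{2m}.
$$

**Lemma 1.** *The eigenvalues of $H(A)$ and of its inverse are at most $2+\|A\|_{\rm op}^2$. If $\sigma_1,\dots,\sigma_m$ are the singular values of $A-A'$, then*
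$$
\delta\big(H(A),H(A')\big)^2=\sum_{i=1}^m\Gamma(\sigma_i),\qquad
\Gamma(\sigma):=2g\big(2\operatorname{arsinh}(\sigma/2)\big).
\tag{5}
$$

The function $\Gamma$ is increasing and vanishes at $0$. As $\sigma\to\infty$, it is asymptotic to $8\log^2\sigma$ for $\delta_R$ and to $2\log\sigma$ for $\delta_S$. Because this growth is so slow, at large scales (5) essentially measures the rank of $A-A'$.

The Clifford relations provide matrices whose rank falls by at least half when an inner product vanishes. These relations were used for a different tight inapproximability result in [8]. Here, they give the following embedding.

**Lemma 2.** *For each $1\le c<\sqrt2$, there is a constant $\kappa$ with the following property. Let $\ell\ge1$ and $B\ge2$ be integers and set $d=2^{\ell+1}$. There are $r>0$ and integer matrices $Q(x),X(y)\in\mathcal P_d$, defined for all $x,y\in\mathbb Z^\ell$ of norm at most $B/2$, such that*
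$$
\langle x,y\rangle=0\ \Rightarrow\ \delta(Q(x),X(y))\le r,\qquad
\langle x,y\rangle\ne0\ \Rightarrow\ \delta(Q(x),X(y))\ge cr.
$$
*These matrices have eigenvalues in $[B^{-\kappa},B^\kappa]$ and are computable in time $\mathrm{poly}(d,\log B)$.*

Combining this embedding with Propositions 1 and 2 gives the first main result.

**Theorem 1.** *Assume OVC, and fix $1\le c<\sqrt2$, $\epsilon\in(0,1)$ and $a\ge1$. There is a constant $K$ such that no algorithm, given $r$ and $n$ matrices, builds a $(c,r)$-near neighbour structure in time $O(n^a)$ with expected query time $O(n^{1-\epsilon})$. This holds even if the data and queries are integer matrices subject to either one of the following restrictions.*

1. *$d\le K\log n$, and all eigenvalues lie in $[1/K,K]$.*
2. *$d\le\exp(K^{\log^*n})$, and all entries have at most $K\log n$ bits.*

The size in the second case grows more slowly than any fixed iterate of the logarithm. The conclusion therefore persists if both running times are multiplied by a tower of exponentials in $d$ of any fixed height.

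### 3.2 Sublinear search above $\sqrt2$

The algorithm uses Euclidean coordinates adapted to the metric. Define
$$
\psi(h)=\tfrac12\operatorname{sign}(h)\sqrt{g(2h)},\qquad \Phi(X)=\psi(\log X).
$$
For $\delta_R$, the map $\Phi$ is the matrix logarithm, and the next lemma is classical. For $\delta_S$, it rests on a determinant inequality proved in Section 5.

**Lemma 3.** *For all $X,Y\in\mathcal P_d$,*
$$
\|\Phi(X)-\Phi(Y)\|^2\le\delta(X,Y)^2\le2\|\Phi(X)\|^2+2\|\Phi(Y)\|^2.
\tag{6}
$$

If $X,Y$ are independent with the same law and $\mathbb E\,\Phi(X)=0$, then the mean of the right-hand side of (6) is exactly twice that of the left-hand side. This is where $\sqrt2$ enters the upper bound. For $\delta_R$, this is the familiar device of taking logarithms at a barycentre (see, e.g., [16]).

The required centring can be computed. In the rest of this subsection, all data matrices have eigenvalues in $[e^{-\Lambda},e^\Lambda]$, where $\Lambda\ge1$. Queries are unrestricted.

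**Lemma 4.** *Let $P$ be a finite set of data matrices, all within distance $2R>0$ of some $X_0\in P$, and let $\xi\in(0,1)$. In time $|P|\,\mathrm{poly}(d,\Lambda,1/\xi)$, one can find an invertible $W$ such that*
$$
\Big\|\frac1{|P|}\sum_{X\in P}\Phi(WXW^\top)\Big\|\le\xi R.
$$

As a consequence, each query can either be answered at once or be separated from a fixed fraction of the data.

**Lemma 5.** *Let $r>0$ and $1<\tau<c/\sqrt2$, and set $\gamma=(1-2\tau^2/c^2)/864$. Given a finite set $P$ of data matrices, one can find $X_*\in P$ and a $1$-Lipschitz map $f$ from $\mathcal P_d$ to a Euclidean space such that*
$$
\delta(Q,X_*)>cr\quad\Longrightarrow\quad
\#\{X\in P:\|f(X)-f(Q)\|\ge\tau r\}\ge\gamma|P|.
$$
*The construction takes time $|P|^2\,\mathrm{poly}(d,\Lambda,1/\gamma)$. The map $f$ can be stored and evaluated at cost $\mathrm{poly}(d)$.*

We apply this lemma recursively, following the strategy of re-embedding the data at each node of a tree [2, 18].

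**Theorem 2.** *For every $c>\sqrt2$, there is $\rho=\rho(c)<1$ such that, for every $r>0$, any $n$ data matrices admit a $(c,r)$-near neighbour structure with*

- *expected query time $n^\rho\,\mathrm{poly}(d,\log n)$,*
- *space $n^{1+\rho}\,\mathrm{poly}(d,\log n)$,*
- *preprocessing time $n^{2+\rho}\,\mathrm{poly}(d,\Lambda,\log n)$.*

*Moreover, $\rho(c)=O(1/c)$ as $c\to\infty$.*

### 3.3 Kernels and data-independent hashing

In Euclidean space, sublinear search can be achieved with a random hash function chosen independently of the data. Its collision probability is a positive-definite kernel, since it is an average of Gram matrices of indicator vectors. Such hash families are therefore covered by the following definition.

**Definition 2.** Let $p_1,p_2\in[0,1]$. A real positive-definite kernel $k$ on $\mathcal P_d$ with $k(X,X)=1$ is $(r,cr,p_1,p_2)$-sensitive if $k(X,Y)\ge p_1$ whenever $\delta(X,Y)\le r$, and $k(X,Y)\le p_2$ whenever $\delta(X,Y)\ge cr$.

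No invariance or continuity is required of $k$.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for $d\ge2$, $c\ge1$ and $r\ge C_0\sqrt d\log d$, every $(r,cr,p_1,p_2)$-sensitive kernel on $\mathcal P_d$ satisfies*
$$
p_1-p_2\le3\exp\Big(-\frac{d}{384\,c^2}\Big).
$$

The theorem also applies to the integer powers of $k$. Hence, once $d/c^2$ is large, a hash family at such a radius whose exponent $\log p_1/\log p_2$ is bounded away from $1$ must have $p_1\le\exp(-\Omega(d/c^2))$. The usual construction uses at least $1/p_1$ tables, which exceeds $n$ when $d\gg c^2\log n$.

## 4 Examples

We illustrate the results with two retrieval problems.

### 4.1 Gaussian distributions

The Fisher–Rao distance between $\mathcal N(0,X)$ and $\mathcal N(0,Y)$ is $\delta_R(X,Y)/\sqrt2$, and their Bhattacharyya distance is $\delta_S(X,Y)^2/2$. Under OVC, Theorems 1 and 2 place the threshold for retrieving centred Gaussians at $\sqrt2$ for the former and at $2$ for the latter. The threshold for the Jensen–Bregman LogDet divergence of [12] is likewise $2$.

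By contrast, the log-Euclidean distance $\|\log X-\log Y\|$ admits sublinear search for every factor above $1$. Affine invariance thus has a computational cost, even when the condition numbers are bounded.

### 4.2 Matrices of fixed size

Hopcroft's problem asks whether one of $n$ points in the plane lies on one of $n$ lines. The best known algorithm takes time $O(n^{4/3})$ [9]. In integer homogeneous coordinates, incidence is orthogonality in $\mathbb Z^3$.

By Lemma 2, this problem reduces to approximating the closest pair between two sets of $16\times16$ covariance matrices, within any fixed factor below $\sqrt2$. The same approximation task takes nearly linear time in Euclidean or hyperbolic space of any fixed dimension [4, 17].

## 5 Proofs

*Proof (of Lemma 1).* The matrices $\begin{pmatrix}I&A\\0&I\end{pmatrix}$ multiply by adding their upper right blocks. Congruence invariance therefore gives $\delta(H(A),H(A'))=\delta(H(A-A'),I)$.

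By the singular value decomposition, $H(A)$ is orthogonally similar to a direct sum of blocks
$$
\begin{pmatrix}1+\sigma^2&\sigma\\ \sigma&1\end{pmatrix},
$$
one for each singular value $\sigma$ of $A$. Such a block has determinant $1$ and trace $2+\sigma^2$. Its eigenvalues are thus $e^{\pm h}$, where $2\sinh(h/2)=\sigma$. Both claims follow, the second by (2). ∎

*Proof (of Lemma 2).* Let $m=2^\ell$, and identify $\mathbb R^m$ with the exterior algebra of $\mathbb R^\ell$ through its standard basis. Let $E(x)$ be the matrix of $\omega\mapsto x\wedge\omega$. Its nonzero entries are signed coordinates of $x$, and
$$
E(x)^2=0,\qquad E(x)E(y)^\top+E(y)^\top E(x)=\langle x,y\rangle I.
$$
Taking $y=x$ shows that $\|E(x)\|_{\rm op}\le\|x\|$. Hence $M=E(x)+E(y)^\top$ satisfies
$$
M^2=\langle x,y\rangle I,\qquad\|M\|_{\rm op}\le B.
\tag{7}
$$

By the asymptotics of $\Gamma$, the ratio $\Gamma(B^{s-1})/\Gamma(B^{s+1})$ tends to $1$ as $s\to\infty$, uniformly in $B\ge2$. Fix a positive integer $s=s(c)$ for which this ratio is always at least $c^2/2$, and set
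$$
Q(x)=H\big(B^sE(x)\big),\qquad X(y)=H\big(-B^sE(y)^\top\big),\qquad r^2=\tfrac m2\,\Gamma(B^{s+1}).
$$
Lemma 1 gives the eigenvalue bounds with $\kappa=2s+2$. It also expresses $\delta(Q(x),X(y))^2$ through the singular values of $B^sM$.

If $\langle x,y\rangle=0$, then $M^2=0$, so $M$ has rank at most $m/2$. The singular values of $B^sM$ are at most $B^{s+1}$, and the squared distance is at most $r^2$.

Otherwise, $|\langle x,y\rangle|\ge1$. By (7), $M^{-1}=M/\langle x,y\rangle$ has operator norm at most $B$. All $m$ singular values of $B^sM$ are then at least $B^{s-1}$, and the squared distance is at least $m\Gamma(B^{s-1})\ge c^2r^2$. ∎

*Proof (of Theorem 1).* Let $C$ be the constant supplied by OVC for the running time $O(n^{2-\epsilon/(5a)})$. Consider an instance $\mathcal U,\mathcal V$ of large size $n$ and dimension $C\log n$. Fix $c'\in(c,\sqrt2)$ and set $N=\lceil n^{1/(2a)}\rceil$.

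In both cases, a list of $n$ data matrices will be divided into $O(n/N)$ groups of size $N$, with overlaps if necessary. We build the supposed structure for each group, and submit at most $nN^{\epsilon/2}$ queries to each structure. Up to logarithmic factors, the expected cost is
$$
\frac nN\,N^a+nN^{\epsilon/2}\cdot\frac nN\,N^{1-\epsilon}=O\big(n^{2-\epsilon/(4a)}\big).
\tag{8}
$$
Since $\log n=O(\log N)$ and $\log^*n\le\log^*N+1$, it is enough to verify the restrictions in the theorem in terms of $n$.

*Case 1.* Choose $\eta\in(0,1)$ with $(1-\eta)c'^2>c^2$. In Proposition 1, take a constant $T$ large enough that there are at most $N^{\epsilon/2}$ witnesses. Repeat the protocol a constant number of times, with the same witness and independent coins, so that a non-orthogonal pair is accepted with probability at most $\eta/2$. Bob's message now ranges over a set of constant size $\ell$.

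For a witness $w$ and coin sequence $\omega$, let $x(u,w,\omega)\in\{0,1\}^\ell$ indicate the messages that Alice would reject. Let $y(v,\omega)\in\{0,1\}^\ell$ indicate the one message that Bob sends. These vectors are orthogonal exactly when Alice accepts.

Draw $J=\lceil8\eta^{-2}\ln n\rceil$ independent coin sequences $\omega_1,\dots,\omega_J$. Fix a triple $(u,v,w)$ with $\langle u,v\rangle\ne0$. By Hoeffding's inequality, the probability that more than $\eta J$ sequences lead to acceptance is at most $n^{-4}$. There are at most $n^3$ triples, so with probability at least $1-1/n$ this happens for none of them. Assume this event.

Apply Lemma 2 with $c'$ and $B=2\ell$, and call its radius $r_0$. Define the queries and data by
$$
Q_{u,w}=\bigoplus_{j=1}^JQ\big(x(u,w,\omega_j)\big),\qquad
X_v=\bigoplus_{j=1}^JX\big(y(v,\omega_j)\big).
$$
These integer matrices have size $O(\log n)$, and their eigenvalues are bounded above and below by positive constants.

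If $\langle u,v\rangle=0$, then additivity gives $\delta(Q_{u,w},X_v)^2\le Jr_0^2$ for some $w$. If $\langle u,v\rangle\ne0$, then for every $w$,
$$
\delta(Q_{u,w},X_v)^2\ge(1-\eta)Jc'^2r_0^2>c^2Jr_0^2.
$$
Take a rational $r\ge\sqrt J\,r_0$ close enough to $\sqrt J\,r_0$ that these last distances still exceed $cr$.

Suppose that an orthogonal pair exists. The corresponding query then returns, with probability at least $2/3$, a matrix within distance $cr$. Any such matrix identifies an orthogonal pair. Every returned pair can be checked directly, so there are no false positives. After a constant number of repetitions, each stopped at a constant multiple of its expected time, (8) contradicts OVC.

*Case 2.* Apply Proposition 2. To each resulting instance, apply Lemma 2 with $c'$ and $B=n^{O(1)}$. The matrices have size $\exp(2^{O(\log^*n)})$ and entries of $O(\log n)$ bits.

After rounding the radius up slightly, orthogonal pairs are at distance at most $r$, and all other pairs are at distance greater than $cr$. Each instance is therefore decided, with one-sided error, at the cost (8). There are $n^{o(1)}$ instances, so OVC is contradicted again. ∎

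*Proof (of Lemma 3).* The function $\psi$ is smooth, odd and increasing, and it is concave on $[0,\infty)$. Its increment over an interval of given length is thus largest when the interval is centred at $0$. This gives
$$
|\psi(s)-\psi(t)|^2\le4\psi\big(|s-t|/2\big)^2=g(s-t).
\tag{9}
$$

Write $X=\sum_ix_iu_iu_i^\top$ and $Y=\sum_jy_jv_jv_j^\top$ in orthonormal eigenbases. The matrix $p_{ij}=\langle u_i,v_j\rangle^2$ is doubly stochastic. Computing the entries $u_i^\top(\Phi(X)-\Phi(Y))v_j$ and using (9), we obtain
$$
\|\Phi(X)-\Phi(Y)\|^2\le\sum_{i,j}p_{ij}\,g(\log x_i-\log y_j).
\tag{10}
$$
For $\delta_R$, the right-hand side is $\|\log X-\log Y\|^2$, so the first inequality in (6) follows from (3).

For $\delta_S$, the right-hand side of (10) equals
$$
\sum_{i,j}p_{ij}\log(x_i+y_j)-d\log2-\tfrac12\log\det XY.
$$
It therefore suffices to prove
$$
\sum_{i,j}p_{ij}\log(x_i+y_j)\le\log\det(X+Y).
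\tag{11}
$$
Choose orthonormal coordinates in which $X+Y=\operatorname{diag}(z_1,\dots,z_d)$. Consider the positive-definite operator $\mathcal T(Z)=XZ+ZY$ on $\mathbb R^{d\times d}$. It has orthonormal eigenvectors $u_iv_j^\top$ with eigenvalues $x_i+y_j$. For $s\ge0$,
$$
\begin{aligned}
\sum_{i,j}\frac{p_{ij}}{x_i+y_j+s}
&=\langle I,(\mathcal T+s)^{-1}I\rangle\\
&=\max_Z\ \big\{2\langle I,Z\rangle-\langle Z,(\mathcal T+s)Z\rangle\big\}
\ \ge\ \sum_l\frac1{z_l+s}.
\end{aligned}
$$
The last step restricts the maximum to diagonal $Z$, for which $\langle Z,\mathcal TZ\rangle=\sum_lz_lZ_{ll}^2$. Now (11) follows from $\sum_{i,j}p_{ij}=d$ and
$$
\log z=\int_0^\infty\Big(\frac1{1+s}-\frac1{z+s}\Big)\,ds.
$$

For the second inequality in (6), order the $x_i$ decreasingly and the $y_i$ increasingly. Apply (4) with $Z=Y^{-1}$. Since $g$ is convex and even,
$$
\delta(X,Y)^2\le\sum_ig(\log x_i-\log y_i)
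\le\tfrac12\sum_ig(2\log x_i)+\tfrac12\sum_ig(2\log y_i).
$$
The last expression is $2\|\Phi(X)\|^2+2\|\Phi(Y)\|^2$. ∎

*Proof (of Lemma 4).* Let $\mathbb E$ denote the average over $X\in P$. Set $\Psi(h)=\int_0^h\psi$ and
$$
F(W)=\mathbb E\operatorname{tr}\Psi\big(\log(WXW^\top)\big)\ge0.
$$
Since $0\le\psi'\le\psi'(0)\le1$, we have $\psi(1)(|h|-1)\le\Psi(h)\le h^2/2$. We run gradient descent on $F$, starting at $W_0=X_0^{-1/2}$.

The logarithms of the eigenvalues of $W_0XW_0^\top$ lie in $[-2\Lambda,2\Lambda]$. On this interval, concavity of $\sqrt g$ gives $h^2\le4\Lambda^2g(h)/g(2)$. Consequently,
$$
F(W_0)\le2d\Lambda^2\qquad\text{and}\qquad F(W_0)=O(\Lambda^2R^2).
\tag{12}
$$

Suppose that $F(W)\le F(W_0)$. Some $X\in P$ then has $\|\log(WXW^\top)\|_{\rm op}\le1+2d\Lambda^2/\psi(1)$. Any two data matrices are within a factor $e^{2\Lambda}$ in the positive-definite order. Thus, for every $X\in P$,
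$$
\|\log(WXW^\top)\|_{\rm op}\le L:=1+2\Lambda+2d\Lambda^2/\psi(1).
$$

Put $V=\mathbb E\,\Phi(WXW^\top)$, so that $\|V\|\le\sqrt d\,L$. Define $W_t=e^{-tV/2}W$ and $Y_t=W_tXW_t^\top$. From $\dot Y_t=-(VY_t+Y_tV)/2$, we obtain
$$
\frac{d}{dt}F(W_t)=-\langle\mathbb E\,\Phi(Y_t),V\rangle.
\tag{13}
$$
Work in an eigenbasis of $Y_t$, with eigenvalues $e^{h_i}$. The derivative formula for matrix functions [6, Chapter V] gives
$$
\Big(\frac d{dt}\Phi(Y_t)\Big)_{ij}
=-\frac{\psi(h_i)-\psi(h_j)}{2}\,\coth\Big(\frac{h_i-h_j}{2}\Big)V_{ij},
$$
interpreted by continuity when $h_i=h_j$.

For $0\le t\le t_*:=1/(\sqrt d\,(L+2))$, we have $t\|V\|\le1$, so $|h_i|\le L+1$. Since $\psi$ is $1$-Lipschitz and $s\coth s\le1+|s|$, the coefficient of $V_{ij}$ has modulus at most $L+2$. The second derivative of $F(W_t)$ is therefore at most $(L+2)\|V\|^2$. Together with (13), this yields
$$
F(W_{t_*})\le F(W)-\tfrac12t_*\|V\|^2.
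$$

Replace $W$ by $W_{t_*}$ until $\|V\|\le\xi R$. By (12), this takes $O(\Lambda^2/(t_*\xi^2))$ steps, each of cost $|P|\,\mathrm{poly}(d)$. ∎

*Proof (of Lemma 5).* We begin with a dichotomy that is standard for average-distortion embeddings [21]. Let $R_0$ be the least radius of a closed ball, centred at a point of $P$, that contains at least half of $P$. Let $X_0$ be its centre, and set
$$
R=\max\{R_0,2cr\},\qquad P'=\{X\in P:\delta(X,X_0)\le2R\}.
$$

Suppose first that $|P'|<3|P|/4$. Take $f=\delta(X_0,\cdot)$ and $X_*=X_0$. At least half of the points have $f\le R$, and at least a quarter have $f>2R$. Any real number is at distance at least $R/2\ge\tau r$ from all the values in one of these two groups. This proves the claim in this case.

Suppose now that $|P'|\ge3|P|/4$, and let $X,Y$ be independent and uniform on $P'$. Put $\theta=1-2\tau^2/c^2$. Apply Lemma 4 to $P'$ with $\xi=\theta/16$, and define $f(Z)=\Phi(WZW^\top)$. By congruence invariance, both inequalities in (6) hold for $f$. Let $X_*$ minimise $\|f\|$ on $P'$.

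Fix $Q$ with $\delta(Q,X_*)>cr$, and define $M>0$ by
$$
M^2=\|f(Q)\|^2+\mathbb E\|f(X)\|^2.
$$
The second inequality in (6) gives
$$
M^2\ge\tfrac12\delta(Q,X_*)^2>\tfrac12c^2r^2.
\tag{14}
$$

Every open ball of radius $R_0$ centred in $P$ contains fewer than $|P|/2\le2|P'|/3$ points. Hence
$$
R_0^2/3\le\mathbb E\,\delta(X,Y)^2\le4\,\mathbb E\|f(X)\|^2\le4M^2.
$$
Together with (14), this shows that $R\le4M$.

Let $\Delta=\|f(X)-f(Q)\|$. The centring gives
$$
\mathbb E\Delta^2=M^2-2\langle f(Q),\mathbb Ef(X)\rangle\ge M^2-2M\xi R\ge(1-\theta/2)M^2.
$$
On the other hand,
$$
\Delta\le\delta(X,X_*)+\|f(X_*)\|+\|f(Q)\|\le4R+2M\le18M.
$$
By (14), $\tau^2r^2\le(1-\theta)M^2$. Therefore,
$$
(1-\theta/2)M^2\le(1-\theta)M^2+324M^2\,\mathbb P(\Delta\ge\tau r).
$$
The probability is at least $\theta/648$, and multiplying by $|P'|\ge3|P|/4$ completes the proof. ∎

*Proof (of Theorem 2).* We first describe a rule for routing Euclidean vectors, based on the random projections and bit sketches of [13, 19].

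For a width $w>0$, assign to a vector $z$ the bit $\lfloor\langle\zeta,z\rangle/w+U\rfloor\bmod2$. Here, $\zeta$ is a standard Gaussian vector and $U$ is independent and uniform on $[0,1]$. Two vectors at distance $tw$ receive different bits with probability
$$
p(t)=\mathbb E\operatorname{dist}(t\zeta_1,2\mathbb Z)
=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2t^2/2}}{j^2}.
$$
This function is strictly increasing and satisfies $p(t)\le t$.

Fix $\tau\in(1,c/\sqrt2)$, take $\gamma$ from Lemma 5, and set $\alpha=\gamma/3$. Label vectors by $s$ independent bits of width $r$. Call two labels *compatible* if they differ in at most $s(p(1)+p(\tau))/2$ positions. By Hoeffding's inequality, a constant $s=s(c)$ ensures the following.

- Vectors at distance at most $r$ are compatible with probability at least $1-\alpha$.
- Vectors at distance at least $\tau r$ are compatible with probability at most $\alpha$.

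Each label is compatible with at most $b=2^s$ labels. Set
$$
\beta=1-\gamma(1-\alpha)<1-\alpha,\qquad L=\Big\lceil\frac{\log n}{\log(b/\beta)}\Big\rceil.
$$

Build a tree of depth $L$ whose root holds all the data. At an internal node holding $P$, compute $X_*$ and $f$ by Lemma 5. Using fresh randomness, divide $P$ among the children according to the label of $f(X)$, omitting empty children.

At an internal node, a query $Q$ returns $X_*$ if $\delta(Q,X_*)\le cr$. Otherwise, it visits all children whose labels are compatible with that of $f(Q)$. At a leaf, it scans the stored points for one within distance $cr$.

Fix $Q$ and condition on the levels above a node holding $P$. If the query does not stop there, Lemma 5 shows that its compatible children hold at most $\beta|P|$ points in expectation. By induction, the expected number of points scanned in leaves is at most $n\beta^L\le b^L$. The number of visited nodes is at most $(L+1)b^L$.

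Suppose that a stored $X$ satisfies $\delta(Q,X)\le r$. Each map $f$ is $1$-Lipschitz. With probability at least $(1-\alpha)^L$, the labels of $Q$ and $X$ are therefore compatible at every node on the path of $X$. On this event, the query returns a valid answer.

Thus, $\lceil2(1-\alpha)^{-L}\rceil$ independent trees give failure probability at most $e^{-2}$. Up to factors $\mathrm{poly}(d,\log n)$, the expected query time is
$$
\Big(\frac b{1-\alpha}\Big)^L=O(n^\rho),\qquad
\rho=\frac{\log\big(b/(1-\alpha)\big)}{\log(b/\beta)}<1.
\tag{15}
$$
There are $O(n^\rho)$ trees, and each level of a tree partitions the data. This gives the bounds on space and preprocessing.

Finally, for large $c$, take $\tau=c/2$, so that $\gamma$ is an absolute constant. Use a single bit of width $\tau r$, and let only equal labels be compatible. The same analysis applies with $b=1$, $\alpha=2/c$ and $\beta=1-\gamma p(1)$. Then (15) gives $\rho=O(1/c)$. ∎

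*Proof (of Theorem 3).* The proof makes the kernel stationary by averaging, as in [1]. It then compares two distributions frequency by frequency, as in the hashing lower bound of [20].

Let $m=\lfloor d/2\rfloor\ge d/3$. If $d$ is odd, append a diagonal entry $1$ to each $H(A)$. Set $j=\lfloor m/(16c^2)\rfloor$. If $j=0$, the claimed bound exceeds $1$, so assume $j\ge1$. Define $t>0$ by
$$
r^2=4j\,\Gamma(t).
$$
For a suitable absolute constant $C_0$, the assumption on $r$ ensures that $t\ge128m^3$. Also, $\operatorname{arsinh}(t^2/2)\le2\operatorname{arsinh}(t/2)$ and $g(2h)\le4g(h)$ imply
$$
\Gamma(t^2)\le4\Gamma(t).
\tag{16}
$$

For $A\in\mathbb Z^{m\times m}$, average $k\big(H(t(A+Z)),H(tZ)\big)$ over the integer matrices $Z$ with entries in $[-N,N]$. Since $|k|\le1$, these averages converge for every $A$ along some subsequence $N\to\infty$. Call the limit $\varphi(A)$.

A fixed translation changes only a vanishing fraction of the box. Hence $\varphi$ is a positive-definite function on $\mathbb Z^{m\times m}$, with $\varphi(0)=1$. By Bochner's theorem,
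$$
\varphi(A)=\int e^{2\pi i\langle\Theta,A\rangle}\,d\mu(\Theta)
\tag{17}
$$
for a probability measure $\mu$ on $(\mathbb R/\mathbb Z)^{m\times m}$.

Let $\chi$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, so that $\mathbb Ee^{2\pi i\chi x}=\cos^2(\pi x)$. Define two random integer matrices.

- $A_{\rm far}$ is diagonal, and its diagonal entries are independent copies of $\chi$.
- $A_{\rm near}$ is a sum of $j$ independent copies of $S\,uv^\top$. Here, $S,u,v$ are independent, $u$ and $v$ are uniform on $\{0,1\}^m$, and $S$ is a sum of $128m$ independent copies of $\chi$.

The matrix $A_{\rm near}$ has rank at most $j$ and operator norm at most $128jm^2\le t$. By (5) and (16), every pair in the average defining $\varphi(A_{\rm near})$ has squared distance at most $j\Gamma(t^2)\le r^2$.

By Hoeffding's inequality, $A_{\rm far}$ has at least $m/4$ nonzero entries, except with probability at most $e^{-m/8}$. When it does, the corresponding pairs have squared distance at least $m\Gamma(t)/4\ge c^2r^2$. Thus,
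$$
\mathbb E\varphi(A_{\rm near})\ge p_1,\qquad\mathbb E\varphi(A_{\rm far})\le p_2+e^{-m/8}.
\tag{18}
$$

Fix $\Theta$, and let $\theta$ be the largest distance from an entry of $\Theta$ to $\mathbb Z$, attained at $\Theta_{ab}$. The characteristic function of $A_{\rm far}$ is
$$
q_0(\Theta)=\prod_i\cos^2(\pi\Theta_{ii})\ge\max\{0,\,1-\pi^2m\theta^2\}.
$$
That of $A_{\rm near}$ is $q_1(\Theta)^j$, where
$$
q_1(\Theta)=\mathbb E\cos^{256m}(\pi u^\top\Theta v)\in[0,1].
$$

Condition on all coordinates of $u,v$ other than $u_a,v_b$. The four possible values of $u^\top\Theta v$ have alternating sum $\Theta_{ab}$. At least one of them is therefore at distance at least $\theta/4$ from $\mathbb Z$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we obtain
$$
q_1(\Theta)\le\tfrac34+\tfrac14e^{-y},\qquad y=8\pi^2m\theta^2.
$$
If $y\le1$, then $e^{-y}\le1-y/2$, so $q_1\le1-\pi^2m\theta^2\le q_0$. If $y>1$, then $q_1\le\frac34+\frac1{4e}\le e^{-1/6}$. In both cases,
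$$
q_1(\Theta)^j\le q_0(\Theta)+e^{-j/6}.
$$

Integrate this inequality against $\mu$, and use (17) and (18). This gives
$$
p_1-p_2\le e^{-m/8}+e^{-j/6}\le2e^{-j/8}\le3\exp\Big(-\frac d{384c^2}\Big),
$$
where the last step uses $j\ge d/(48c^2)-1$. ∎
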